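# Explicit Port-Hamiltonian Models of Multi-Bond Graphs with Dependent Storages: A Topological Criterion and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a state-modulated multi-bond graph with dependent storages has a global explicit port-Hamiltonian model on a vector space. Constant ranks and unconstrained sources are assumed. A model exists if the consistent states form an aspherical manifold that is complementary to the constraint directions. For fully actuated graphs with analytic data this condition is also necessary, and we determine the least model order. Our main result is that the existence of a model is algorithmically undecidable. This holds for one fixed graph with twelve elements and three dependent states, with polynomial modulations and coercive polynomial energy, even if the usual local regularity test is passed everywhere. It remains true if arbitrary smooth models on vector spaces of any dimension are admitted. For polynomial graphs with coercive energy that pass the same test, existence is decidable if at most one state is dependent.

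## 1 Introduction

**Motivation:** Many control designs require an explicit port-Hamiltonian system (PHS), whereas physical modelling yields a bond graph. Pfeifer et al. [1] ask for an automatable passage from the graph to the PHS. They give an algorithm for a class of multi-bond graphs without dependent storages, together with one necessary and one sufficient existence condition. Dependent storages are left for future work.

Locally, dependent storages can be eliminated by inverting a matrix. One might therefore expect that a finer rank test would complete the algorithm. We show that no algorithm can complete it, and we identify the property on which existence depends.

**Related literature:** Implicit port-Hamiltonian formulations of bond graphs are derived in [2], and explicit ones in [1,3]. Ref. [4] gives a constructive method for a class of graphs with dependent storages, in which the independent storages supply the state.

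The multiplier form of a constrained PHS and the elimination of its multipliers are classical [5,6]. Ref. [7] gives a recent general treatment with dissipation. In the geometric theory of differential-algebraic equations [8,9] and in nonlinear realisation theory [10], the result is a system on a manifold or in a local chart. These works do not settle whether a single model on a vector space, as demanded in [1], describes the whole system.

The closest topological result is due to Boumal, Criscitiello and Rebjock [11]. They show that the minimiser sets of smooth globally Polyak–Łojasiewicz functions on Euclidean spaces are exactly the contractible manifolds. Our use of a gradient-flow retraction and of one additional dimension parallels theirs.

Our source of undecidability is Novikov's theorem [12,13], which is also known in a version for algebraic hypersurfaces [14]. It does not transfer directly, because a coercive energy severely restricts the manifold of consistent states.

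**Contributions:** Under the assumptions of Section 2, we provide:

- (a) an existence condition that is necessary and sufficient for fully actuated graphs with analytic data, together with the least order;
- (b) checkable conditions on a coercive energy under which local regularity implies global existence;
- (c) a proof that existence is undecidable without such conditions.

The central construction realises punctured homology spheres as the consistent states belonging to a coercive polynomial energy.

**Paper organisation:** Section 2 states the problem. The main theorem is given in Section 3 and proved in Section 4. Section 5 turns its decidable part into an algorithm. Sections 6 and 7 contain examples and a conclusion. The cited tools (T1)–(T6) are stated in Appendix A.

**Notation:** Smooth means $C^\infty$, a prime denotes a Jacobian, and $\cong$ between manifolds means diffeomorphic. A function is *coercive* if its sublevel sets are compact. A manifold is *aspherical* if it is connected and its universal cover is contractible. It is *acyclic* if it has the integral homology of a point. Polynomials have rational coefficients.

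## 2 Problem definition

We use the $N$-dimensional bond graphs of [1], with elements C, R, Sf, Se, 0, 1, TF and GY. With the storage state $x\in\mathbb R^n$, the constitutive relations are

$$
\begin{aligned}
\text{TF:}\quad& f_{\rm in}=U(x)f_{\rm out}, && e_{\rm out}=U^\top(x)e_{\rm in},\\
\text{GY:}\quad& e_{\rm in}=V(x)f_{\rm out}, && e_{\rm out}=V^\top(x)f_{\rm in},\\
\text{R:}\quad& f_{\rm R}=D(x)e_{\rm R}, && D=D^\top\succeq0,\\
\text{C:}\quad& f_{\rm C}=\dot x, && e_{\rm C}=\nabla H(x).
\end{aligned}\tag{1}
$$

The matrices $U,V$ are invertible, $H\ge0$, and all these *data* are smooth. As in [1], the input $u\in\mathbb R^p$ collects the flows of the Sf elements and the efforts of the Se elements. The output $y$ collects their conjugates. Trajectories are defined on intervals $[0,T]$, with piecewise continuous, right-continuous inputs and continuous, piecewise $C^1$ states.

For fixed $x$, the relations of the elements 0, 1, TF, GY and R form a homogeneous linear system in the bond variables. Let $\mathcal L(x)$ be the space of pairs $((e_{\rm C},u),(-f_{\rm C},y))$ that occur in its solutions. Let $\mathcal E(x)$ be the projection of $\mathcal L(x)$ to $(e_{\rm C},u)$.

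**Assumption 2.1.** The rank of this linear system and the dimension of $\mathcal E(x)$ do not depend on $x$.

**Assumption 2.2.** $\mathcal E(x)=\mathcal E_{\rm C}(x)\times\mathbb R^p$ for a subspace $\mathcal E_{\rm C}(x)\subseteq\mathbb R^n$.

We call $k=n-\dim\mathcal E_{\rm C}(x)$ the number of *dependent states* and put $d=n-k$.

**Definition 2.3.** An *explicit PHS* with Hamiltonian $\tilde H\ge0$ is a smooth system

$$
\begin{pmatrix}-\dot z\\ y\end{pmatrix}=\tilde K(z)\begin{pmatrix}\nabla\tilde H(z)\\ u\end{pmatrix},\qquad z\in\mathbb R^m,\qquad \tilde K+\tilde K^\top\succeq0. \tag{2}
$$

The six matrices used in [1] are, up to sign, the blocks of the skew-symmetric and symmetric parts of $\tilde K$.

**Definition 2.4.** An *explicit model* of order $m$ consists of a smooth system $\dot z=f(z,u)$, $y=g(z,u)$ on $\mathbb R^m$ and a smooth map $\psi$ from $\mathbb R^m$ onto the set of states visited by trajectories of the graph. For every $z_0$, the trajectories of the graph from $\psi(z_0)$ must be exactly the triples $(\psi(z),u,y)$ obtained from trajectories of the system from $z_0$.

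The model is an *explicit port-Hamiltonian formulation* if it has the form (2) with $\tilde H=H\circ\psi$. It is *one-to-one* if $\psi$ is an embedding.

We also use a weaker notion, which involves no map $\psi$. Two systems have the *same port behaviour* if every initial state of either one generates the same input-output trajectories as some initial state of the other.

If Assumption 2.2 fails at $x$, then an equation $b^\top\nabla H(x)+c^\top u=0$ with $c\ne0$ restricts the input. For an explicit model to exist, the assumption must therefore hold at every visited state.

**Problem 2.5.** Which bond graphs satisfying Assumptions 2.1 and 2.2 have an explicit port-Hamiltonian formulation? Can they be recognised by an algorithm?

## 3 Main theoretical result

By Assumption 2.1, the spaces $\mathcal E_{\rm C}(x)^\perp$ form a smooth vector bundle over $\mathbb R^n$. It is trivial, so it is spanned by the columns of a smooth matrix $B(x)\in\mathbb R^{n\times k}$. Define

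$$
\varphi=B^\top\nabla H,\qquad \mathcal M=\varphi^{-1}(0),\qquad \Lambda=\varphi'B. \tag{3}
$$

The points of $\mathcal M$ are the *consistent states*.

**Definition 3.1.** The bond graph is

- *regular* if $\mathcal M$ is a submanifold with $T_x\mathcal M\oplus\operatorname{im}B(x)=\mathbb R^n$ for all $x\in\mathcal M$;
- *strictly regular* if $\Lambda$ is invertible on $\mathcal M$;
- *fully actuated* if, for each $x\in\mathcal M$, every $f_{\rm C}\in\mathbb R^n$ occurs in an element of $\mathcal L(x)$ with $e_{\rm C}=\nabla H(x)$.

Strict regularity is the usual local test for eliminating constraints, and it implies regularity. A different choice of $B$ changes $\Lambda$ on $\mathcal M$ by a congruence. Attaching a flow source to each storage through a 0-junction makes a graph fully actuated without changing $\mathcal M$ or $B$.

The theorem has four parts. Part (i) is a normal form, (ii) is the existence criterion, (iii) gives checkable cases, and (iv) shows that the criterion cannot be checked in general.

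**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold.*

*(i) There is a smooth matrix $K(x)$ with $K+K^\top\succeq0$ such that the trajectories of the graph are the solutions of*

$$
\begin{pmatrix}-\dot x\\ y\end{pmatrix}=K\begin{pmatrix}\nabla H\\ u\end{pmatrix}-\begin{pmatrix}B\lambda\\0\end{pmatrix},\qquad 0=\varphi(x), \tag{4}
$$

*with a multiplier $\lambda\in\mathbb R^k$. If the graph is regular, then $H$ and $H|_{\mathcal M}$ have the same critical points.*

*(ii) If the graph is regular and $\mathcal M$ is aspherical, there is an explicit port-Hamiltonian formulation of order*

$$
m_0=\begin{cases}d&\text{if the universal cover of }\mathcal M\text{ is diffeomorphic to }\mathbb R^d,\\ d+1&\text{otherwise.}\end{cases}
$$

*It is one-to-one if $\mathcal M\cong\mathbb R^d$. Conversely, let the graph be fully actuated, and let it be regular or have real-analytic data. If it has an explicit model of order $m$, then it is regular, $\mathcal M$ is aspherical, and $m\ge m_0$.*

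*(iii) Let the graph be strictly regular and $H$ be coercive.*

- *(a) If $H$ has only one critical point, for instance if $H$ is strictly convex, then $\mathcal M\cong\mathbb R^d$.*
- *(b) If $\Lambda+\Lambda^\top\succ0$ on $\mathcal M$, then $\mathcal M$ is contractible.*
- *(c) Let the distribution $\operatorname{im}B$ be involutive, as it is for $k\le1$. Then an explicit port-Hamiltonian formulation exists if and only if $\mathcal M$ is connected, and this holds if and only if $\Lambda\succ0$ on $\mathcal M$.*

*(iv) There are a fixed bond graph with $N=12$ and twelve elements, and a computable sequence of polynomial data for it, with the following properties. Each instance satisfies Assumptions 2.1 and 2.2 with $k=3$. It is strictly regular and fully actuated, $H$ is coercive, and $\mathcal M$ is connected. Each instance satisfies exactly one of these alternatives:*

- *(A) it has a one-to-one explicit port-Hamiltonian formulation;*
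- *(B) no smooth system $\dot z=f(z,u)$, $y=g(z,u)$ on any $\mathbb R^m$ has the same port behaviour.*

*No algorithm decides which alternative holds.*

By (ii), the port-Hamiltonian structure is no additional obstacle for fully actuated analytic graphs. If such a graph has any explicit model, then it has a port-Hamiltonian one of the least possible order. By (ii) and (iii), a strictly regular graph with strictly convex, coercive energy always has a global formulation, whatever the modulations.

Part (iv) answers the second question of Problem 2.5 in the negative. Every property that is implied by (A) and excluded by (B) is undecidable. It does not help to allow more states, another Hamiltonian, or models without port-Hamiltonian structure.

**Remark 3.3.** The theorem concerns models on a vector space in which every point is an admissible initial state. If manifolds are accepted as state spaces, equation (5) below is a model of every regular graph.

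## 4 Proof of Theorem 3.2

Sections 4.1 to 4.4 prove parts (i) to (iv), respectively.

### 4.1 Normal form of the bond graph

The arguments of this subsection are essentially standard [5–7]. We give them in the global form needed later.

**Lemma 4.1.** *The trajectories of the graph are described by (4).*

*Proof.* Fix $x$ and let $r=\dim e_{\rm R}$. The junction structure defines a Dirac structure $\mathcal D$ on the exterior ports [1,6]. Thus $\dim\mathcal D=n+r+p$ and $\mathcal D^\perp=\mathcal D$, with respect to the bilinear form that polarises $e_{\rm C}^\top f_{\rm C}+e_{\rm R}^\top f_{\rm R}-u^\top y$.

The subspace $\mathcal R=\{f_{\rm R}=De_{\rm R}\}$ has codimension $r$. Its orthogonal space consists of the purely resistive vectors with $f_{\rm R}=-De_{\rm R}$. Since $(\mathcal D+\mathcal R)^\perp=\mathcal D\cap\mathcal R^\perp$,

$$\dim(\mathcal D\cap\mathcal R)=n+p+\dim(\mathcal D\cap\mathcal R^\perp).$$

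A purely resistive vector in $\mathcal D$ satisfies $e_{\rm R}^\top f_{\rm R}=0$. For such a vector, either equation $f_{\rm R}=\pm De_{\rm R}$ is equivalent to $f_{\rm R}=De_{\rm R}=0$. Hence $\mathcal D\cap\mathcal R^\perp$ is the kernel of the projection $\mathcal D\cap\mathcal R\to\mathcal L(x)$, and $\dim\mathcal L(x)=n+p$. By Assumption 2.1, $\mathcal L$ is a smooth bundle.

From now on, orthogonality is Euclidean. The power balance gives $v^\top w\ge0$ for all $(v,w)\in\mathcal L$. Therefore $(0,w)\in\mathcal L$ implies $w\in\mathcal E^\perp$, and the converse follows by counting dimensions.

For $v\in\mathcal E$, let $Kv$ be the orthogonal projection onto $\mathcal E$ of any $w$ with $(v,w)\in\mathcal L$. Put $K=0$ on $\mathcal E^\perp$. Then $K$ is well defined and smooth, $K+K^\top\succeq0$, and

$$\mathcal L=\{(v,Kv+w)\mid v\in\mathcal E,\ w\in\mathcal E^\perp\}.$$

Since $\mathcal E^\perp=\operatorname{im}B\times\{0\}$, this is (4). ∎

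**Lemma 4.2.** *Let $\mathcal S\subseteq\mathcal M$ be a submanifold with $T\mathcal S\oplus\operatorname{im}B=\mathbb R^n$. Let $\Pi$ be the projection onto $T\mathcal S$ along $\operatorname{im}B$. Then $\Pi^\top\nabla H=\nabla H$ on $\mathcal S$, and the trajectories lying in $\mathcal S$ are the solutions of the ordinary differential equation*

$$
\begin{pmatrix}-\dot x\\ y\end{pmatrix}=\begin{pmatrix}\Pi&0\\0&I\end{pmatrix}K\begin{pmatrix}\Pi^\top&0\\0&I\end{pmatrix}\begin{pmatrix}\nabla H\\ u\end{pmatrix},\qquad x\in\mathcal S. \tag{5}
$$

*Proof.* The image of $I-\Pi$ is $\operatorname{im}B$, which is orthogonal to $\nabla H$ on $\mathcal M$. This gives the first claim. Applying $\Pi$ to the first row of (4) yields (5). Conversely, the term removed by $\Pi$ lies in $\operatorname{im}B$ and determines $\lambda$. ∎

For a regular graph take $\mathcal S=\mathcal M$. A point of $\mathcal M$ is critical for $H|_{\mathcal M}$ exactly if $\Pi^\top\nabla H=0$, that is, if $\nabla H=0$. Every critical point of $H$ lies in $\mathcal M$ by (3). This proves (i).

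### 4.2 Necessary and sufficient conditions

**Lemma 4.3.** *A regular graph with aspherical $\mathcal M$ has an explicit port-Hamiltonian formulation of order $m_0$. It is one-to-one if $\mathcal M\cong\mathbb R^d$.*

*Proof.* Let $\tilde{\mathcal M}$ be the universal cover. Using (T1), identify $\mathbb R^{m_0}$ with $\tilde{\mathcal M}$ or with $\tilde{\mathcal M}\times\mathbb R$. Let $\psi$ be the projection to $\mathcal M$.

For $v\in\mathbb R^n$, let $L(z)v$ be the unique vector tangent to the factor $\tilde{\mathcal M}$ that $\psi'(z)$ maps to $\Pi v$. Put

$$\tilde H=H\circ\psi,\qquad \tilde K=\begin{pmatrix}L&0\\0&I\end{pmatrix}(K\circ\psi)\begin{pmatrix}L^\top&0\\0&I\end{pmatrix}.$$

Then $\tilde K+\tilde K^\top\succeq0$. From $\psi'L=\Pi$ we obtain $L^\top\nabla\tilde H=\nabla H\circ\psi$. The solutions of (2) are therefore the lifts of the solutions of (5), with the additional coordinate held constant. Every path lifts through a covering, so Definition 2.4 is met. ∎

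For the converse, suppose that the graph is fully actuated and has an explicit model. Write the first row of (4) as $\dot x=a(x)+A(x)u+B(x)\lambda$. Full actuation means that $(A\ \ B)$ has rank $n$ on $\mathcal M$. Every piecewise $C^1$ path $\gamma$ in $\mathcal M$ is then a state trajectory, with

$$
\begin{pmatrix}u_\gamma\\ \lambda_\gamma\end{pmatrix}=\big(A(\gamma)\ \ B(\gamma)\big)^{+}\big(\dot\gamma-a(\gamma)\big), \tag{6}
$$

where $+$ denotes the pseudoinverse. In particular, $\psi(\mathbb R^m)=\mathcal M$. Moreover, $\psi'(z)f(z,u)\in a+Au+\operatorname{im}B$ for every $u$. Taking differences gives

$$\operatorname{im}\psi'(z)+\operatorname{im}B(\psi(z))=\mathbb R^n. \tag{7}$$

**Lemma 4.4.** *In this situation, analytic data imply regularity.*

*Proof.* Let $x=\psi(z)$. By (7), $\psi$ embeds a small $d$-dimensional disc through $z$ as a submanifold $\mathcal S\subseteq\mathcal M$ complementary to $\operatorname{im}B$. Choose an open ball $\mathcal U$ around $x$ in which $\mathcal S\cap\mathcal U$ is closed.

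Let $\gamma$ be a piecewise $C^1$ path in $\mathcal M\cap\mathcal U$ that starts at $x$. If $\gamma(t_0)\in\mathcal S$, Lemma 4.2 gives a trajectory from $\gamma(t_0)$ with input $u_\gamma$ that stays in $\mathcal S$ for a short time. Since an explicit model exists, trajectories are determined by their initial state and input. This trajectory therefore agrees with $\gamma$. By closedness, $\gamma$ never leaves $\mathcal S$.

By Assumption 2.1, $\mathcal E_{\rm C}^\perp$ has analytic local frames. Thus $\mathcal M$ is locally an analytic zero set. By (T3), paths as above reach a neighbourhood of $x$ in $\mathcal M$. Hence $\mathcal M=\mathcal S$ near $x$. ∎

**Lemma 4.5.** *If a regular, fully actuated graph has an explicit model of order $m$, then $\mathcal M$ is aspherical and $m\ge m_0$.*

*Proof.* The manifold $\mathcal M=\psi(\mathbb R^m)$ is connected. By (7), $\psi$ is a submersion onto it, so $m\ge d$. Fix $x_0=\psi(z_0)$. The fibre $\Phi=\psi^{-1}(x_0)$ is a manifold of dimension $m-d$.

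Let $\Omega$ be the space of $C^1$ paths $[0,1]\to\mathcal M$ from $x_0$ to $x_0$, with the $C^1$ topology. For $\gamma\in\Omega$, let $z_\gamma$ be the solution of the model from $z_0$ with input (6). By Definition 2.4, it exists on $[0,1]$ and satisfies $\psi\circ z_\gamma=\gamma$. It depends continuously on $\gamma$.

For $s\in[0,1]$ consider the loop

$$
t\mapsto\psi\Big((1-s)z_\gamma(t)+s\big[z_0+t\,(z_\gamma(1)-z_0)\big]\Big).
$$

For $s=0$ it is $\gamma$. For $s=1$ it depends only on $z_\gamma(1)\in\Phi$. The identity of $\Omega$ thus factors through $\Phi$ up to homotopy, and $\Omega$ has no homology above degree $m-d$. The same holds for the continuous loop space, which is weakly equivalent to $\Omega$. It therefore holds for the loop space $\Omega\tilde{\mathcal M}$ of the universal cover, which is one of its components.

We now use an argument of Serre [15]. Fix a coefficient field. Let $i$ and $j$ be the top degrees in which $\tilde{\mathcal M}$ and $\Omega\tilde{\mathcal M}$ have nonzero homology. In the spectral sequence of the path fibration, the corner term $E^2_{i,j}$ is nonzero and meets no nonzero differential. The path space is contractible, so $i=j=0$. As the field was arbitrary, $\tilde{\mathcal M}$ is acyclic. Being simply connected, it is contractible.

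If $m=d$, then $\psi$ is a local diffeomorphism through which all $C^1$ paths lift. Lifting the radii of coordinate balls shows that it is a covering. Hence $\tilde{\mathcal M}\cong\mathbb R^d$ in this case. ∎

Lemmas 4.3 to 4.5 prove (ii).

### 4.3 Conditions on the energy

Let the graph be strictly regular and $H$ be coercive. A global minimiser $x_*$ of $H$ exists and lies in $\mathcal M$.

*Proof of (a).* By (i), $x_*$ is the only critical point of the coercive function $H|_{\mathcal M}$. It is therefore globally asymptotically stable for the negative gradient flow on $\mathcal M$. By (T2), $\mathcal M\cong\mathbb R^d$. ∎

*Proof of (b).* Along the flow $\dot x=-B\varphi$ on $\mathbb R^n$ we have

$$\dot H=-|\varphi|^2,\qquad \dot\varphi=-\Lambda\varphi.$$

Each set $\{H\le c\}$ is compact and forward invariant. On it there are $\varepsilon,\mu>0$ such that $\Lambda+\Lambda^\top\succeq2\mu I$ wherever $|\varphi|\le\varepsilon$. Every solution in the set reaches $|\varphi|\le\varepsilon$ by time $c/\varepsilon^2$. Afterwards $|\varphi|$, and with it $|\dot x|$, decays exponentially at rate $\mu$.

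The flow thus converges, uniformly on compact sets, to a map into $\mathcal M$. It fixes $\mathcal M$ pointwise. Hence $\mathcal M$ is a deformation retract of $\mathbb R^n$. ∎

*Proof of (c).* Regard the columns $b_i$ of $B$ as vector fields. Then $\Lambda_{ij}-\Lambda_{ji}=[b_j,b_i]H$, which vanishes on $\mathcal M$ by involutivity. At $x_*$ we have $\Lambda=B^\top\nabla^2H\,B\succeq0$.

If $\mathcal M$ is connected, symmetry and invertibility force $\Lambda\succ0$ on all of $\mathcal M$. If $\Lambda\succ0$, a formulation exists by (b) and (ii). If a formulation exists, then $\mathcal M=\psi(\mathbb R^m)$ is connected. ∎

### 4.4 Undecidability

We first realise given data $(H,B)$ by a fixed bond graph. We then encode a group in smooth data, make the data polynomial, and apply Novikov's theorem.

**Lemma 4.6.** *Let $H\ge0$, $B(x)\in\mathbb R^{N\times k}$ of rank $k$, and an invertible $V(x)\in\mathbb R^{N\times N}$ be smooth on $\mathbb R^N$. A fixed $N$-dimensional bond graph with twelve elements realises*

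$$
\dot x=u_1+B\lambda,\quad 0=B^\top\nabla H,\quad y_1=\nabla H+Vu_2,\quad y_2=-V^\top u_1. \tag{8}
$$

*It is fully actuated and satisfies Assumptions 2.1 and 2.2. Its data are polynomial if $H,B,V$ are.*

*Proof.* Take the bonds

$$
\begin{gathered}
\mathrm{Sf}_1\to1_a\to0\to\mathrm C,\qquad 0\to\mathrm{TF}_i\to1_b\quad(i=1,2),\\
1_b\to\mathrm{GY}_0\to\mathrm R,\qquad 1_a\to\mathrm{GY}_1\to1_c\leftarrow\mathrm{Sf}_2 .
\end{gathered}
$$

Put $\hat B=(B\ \ 0)\in\mathbb R^{N\times N}$ and $\kappa=1+\operatorname{tr}B^\top B$. The transformer ratios are $U_1=\kappa I+\hat B$ and $U_2=-\kappa I$. Both are invertible because $\kappa>\|\hat B\|$. The gyrators $\mathrm{GY}_0$ and $\mathrm{GY}_1$ have ratios $I$ and $V$, and $D=\operatorname{blkdiag}(0_k,I_{N-k})$.

Let $\nu$ be the flow at $1_b$. By (1), the 0-junction gives $\dot x=u_1-\hat B\nu$, and the junction $1_b$ gives $\hat B^\top e_{\rm C}=D\nu$. The latter means $B^\top e_{\rm C}=0$ and $\nu=(-\lambda,0)$ with $\lambda$ free. The junctions $1_a$ and $1_c$ give the outputs.

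All bond variables are parametrised by $e_{\rm C}\in\ker B^\top$, $\lambda$, $u_1$ and $u_2$. This verifies both assumptions. ∎

In the next two propositions, $(H,B)$ is a pair of smooth functions on $\mathbb R^9$ with $B(x)\in\mathbb R^{9\times3}$. The matrix $B$ may lose rank away from $\mathcal M$; this will be repaired afterwards. Formula (3), strict regularity, and the statement on critical points in (i) apply to such pairs unchanged. Put $B_0=(0\ \ I_3)^\top$. A group is *superperfect* if its first and second integral homology groups vanish.

**Proposition 4.7.** *For every finitely presented superperfect group $\Gamma$ there is a strictly regular pair $(H,B)$ with these properties:*

- *$H=\frac12|x|^2$ and $B=B_0$ for $|x|\ge1$, and $0\le H\le\frac12$ for $|x|\le1$;*
- *$\mathcal M\cap\{H\le1\}$ is acyclic, has fundamental group $\Gamma$, and has boundary $S^5$.*

*Proof.* By (i), we need an energy whose critical points in $\mathbb R^9$ are exactly those of its restriction to the prescribed manifold. We construct it first and find $B$ last.

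*Step 1: the manifold.* As in [16], start from a presentation complex of $\Gamma$. Its second homology is free, and it is spherical by Hopf's theorem. Attaching 3-cells along a basis gives a finite acyclic 3-complex with fundamental group $\Gamma$.

Embed a simplicial model of this complex in $\mathbb R^7$, and let $\Sigma$ be the boundary of a smooth regular neighbourhood. By Lefschetz duality, $\Sigma$ is a homology 6-sphere. By general position, $\pi_1(\Sigma)\cong\Gamma$.

Let $\xi$ denote the coordinates of $\mathbb R^7$. Place $\Sigma$ above the hyperplane $\{\xi_7=0\}$ and join the two by a tube. The resulting hypersurface $Y$ is diffeomorphic to $\Sigma$ minus a point, so it is acyclic with fundamental group $\Gamma$. It separates $\mathbb R^7$. Hence it is the regular zero set of a smooth function $F$ with $F=\xi_7$ outside a compact set.

*Step 2: pairing of critical points.* Choose a Morse function $h$ on $Y$ with distinct critical values and $h=\xi_1$ outside a compact set. For very negative $c_0$, the set $\{h\le c_0\}$ is a half-space. The homology of the pair $(\{h\le c\},\{h\le c_0\})$ with coefficients in $\mathbb Z_2$ vanishes for $c=c_0$. It also vanishes for large $c$, because $Y$ is acyclic.

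At a critical point of index $j$, this homology gains one dimension in degree $j$ or loses one in degree $j-1$. Match each loss with an earlier gain. The critical points $q_i$ of $h$ then fall into pairs of indices $(j,j+1)$ in which the second point has the larger value.

*Step 3: a function on $\mathbb R^7$ with the same critical points.* For each pair, (T4) gives a compactly supported modification of $\xi_1$ with two critical points of indices $(j+1,j+2)$. By scaling and translating along $\xi_1$, give them the two critical values of the pair. By translating along $\xi_2$, make all supports disjoint. Perform all these modifications at once.

Near $q_i$ choose coordinates $(\eta,t)$, where $t=F$ and $\eta$ restricts to Morse coordinates for $h$. The function $h(\eta)-t^2$ has the same index and value as the corresponding new critical point. By the Morse lemma, they agree in suitable charts, whose orientations can be matched by a reflection. Composing with a compactly supported diffeomorphism from (T4) gives a function $w$ on $\mathbb R^7$ such that

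- $w=\xi_1$ outside a compact set;
- the critical points of $w$ are exactly the $q_i$;
- $w=h(\eta)-t^2$ near each $q_i$.

*Step 4: matching $w$ to $h$.* The function $h-w|_Y$ has compact support and vanishes near the $q_i$. Extend it to a function $\hat b$ on $\mathbb R^7$ with the same two properties. Let $\hat a$ also have these properties, with $\hat a=1$ on the support of $\hat b$.

On $\mathbb R^9$ with coordinates $(\xi,a,b)$, consider

$$H_1=w(\xi)+ab,\qquad \varphi_1=\big(F(\xi),\ a-\hat a(\xi),\ b-\hat b(\xi)\big). \tag{9}$$

The zero set of $\varphi_1$ is regular and is a graph over $Y$. On it, $H_1=w+\hat a\hat b=h$. The critical points of $H_1$ in $\mathbb R^9$ are the points $(q_i,0,0)$. These are exactly the critical points of its restriction to the zero set.

Near each of them, $H_1=h(\eta)-t^2+ab$ and $\varphi_1=(t,a,b)$. The frame $B_1=(-\frac12\partial_t,\ \partial_b,\ \partial_a)$ satisfies

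$$
B_1^\top\nabla H_1=\varphi_1,\qquad \varphi_1'B_1=\begin{pmatrix}-\frac12&0&0\\0&0&1\\0&1&0\end{pmatrix}. \tag{10}
$$

The last matrix has positive determinant.

*Step 5: insertion into a quadratic energy.* Write $x_\perp=(\xi_7,a,b)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,1]$ and to 0 on $[4,\infty)$. For large $\rho$ put

$$
H_2=\xi_1+ab+\chi\Big(\frac{a^2+b^2}{\rho^2}\Big)(w-\xi_1),\qquad
\varphi_2=x_\perp+\chi\Big(\frac{|x_\perp|^2}{\rho^2}\Big)(\varphi_1-x_\perp).
$$

The difference $\varphi_1-x_\perp$ is a compactly supported function of $\xi$. Once $\rho$ exceeds its maximum norm, $\varphi_2$ has the same zeros as $\varphi_1$, and $(H_2,\varphi_2)=(H_1,\varphi_1)$ near them. Where $a^2+b^2\ge\rho^2$, the $(a,b)$-gradient of $H_2$ has norm at least $\rho-O(1/\rho)>0$. Thus no critical points are added.

Use the global coordinates $x=(\xi_1+ab,\xi_2,\dots,\xi_6,x_\perp)$. Then $(H_2,\varphi_2)=(x_1,x_\perp)$ outside a compact set. Replacing the pair by $\varepsilon\,(H_2,\varphi_2)(x/\varepsilon)$ makes this set arbitrarily small.

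Now consider the pair $(\frac12|x|^2,x_\perp)$. Near $(1,0,\dots,0)$, the functions $\frac12|x|^2-\frac12,x_2,\dots,x_9$ form a chart. In this chart, replace the pair by $(\frac12+H_2,\varphi_2)$, and call the result $(H,\varphi)$. For small $\varepsilon$ we have $H\ge0$. The regular zero set $\mathcal M$ of $\varphi$ is diffeomorphic to $Y$. Both $H$ and $H|_{\mathcal M}$ have as critical points exactly the origin and the inserted points.

*Step 6: the matrix $B$.* The group of real $3\times3$ matrices with positive determinant is connected. Hence there is a smooth invertible matrix function $\Lambda_0$ on $\mathcal M$ that equals $\varepsilon$ times the matrix in (10) near each inserted critical point, and equals $I$ outside slightly larger neighbourhoods. We solve

$$B^\top\nabla H=\varphi\ \text{ on }\mathbb R^9,\qquad \varphi'B=\Lambda_0\ \text{ on }\mathcal M. \tag{11}$$

Smooth local solutions exist everywhere:

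- Outside the modified region, take $B_0$.
- Near an inserted critical point, take the frame in (10).
- Near any other point of $\mathcal M$, the four rows of $H'$ and $\varphi'$ are independent, since $H|_{\mathcal M}$ is not critical there. Extend $\Lambda_0$ and solve the linear equations.
- Away from $\mathcal M$ we have $\nabla H\ne0$. Take $\nabla H\,\varphi^\top/|\nabla H|^2$.

Conditions (11) are affine in $B$. A partition of unity therefore gives a global solution that equals $B_0$ for $|x|\ge2$. The pair $(\frac14H(2x),B(2x))$ has all the stated properties. ∎

**Proposition 4.8.** *For every finitely presented superperfect group $\Gamma$ there is a polynomial pair $(H,B)$ such that:*

- *(P1) $H\ge0$ is coercive, all its critical values are below 2, and the pair is strictly regular;*
- *(P2) $W=\mathcal M\cap\{H\le2\}$ is acyclic, $\pi_1(W)\cong\Gamma$, and $\partial W$ is nonempty, connected and simply connected.*

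*Proof.* Start from the pair $(H,B)$ of Proposition 4.7, and fix a small $\delta\in(0,\frac1{10})$. The task is to approximate it without losing strict regularity at large $|x|$.

The function $B-B_0$ extends smoothly to $S^9$ under stereographic projection. Approximate it there by polynomials in the $C^1$ norm. This gives a rational matrix $B_*$, with denominator a power of $1+|x|^2$, such that for all unit vectors $v$ and all $x$,

$$|(B_*-B)v|\le\delta,\qquad \|((B_*-B)v)'\|\le\frac{\delta}{1+|x|^2}. \tag{12}$$

Choose a polynomial $H_\delta$ within $\delta$ of $H$ in the $C^2$ norm on $|x|\le3$. Put

$$H_*=1+H_\delta+(|x|^2/4)^\ell,\qquad \alpha=\tfrac\ell2(|x|^2/4)^{\ell-1}.$$

The last term of $H_*$ has gradient $\alpha x$ and Hessian at least $\alpha I$. For large $\ell$, its $C^2$ norm on $|x|\le\frac32$ is at most $\delta$. For large $\ell$ we also have, on $|x|\ge3$,

$$\alpha\ge1,\qquad|\nabla H_\delta|\le\delta\alpha|x|,\qquad\|\nabla^2H_\delta\|\le\delta\alpha.$$

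Set $\beta=1+\alpha$ for $1\le|x|\le3$ and $\beta=\alpha$ for $|x|>3$. Then, for all $|x|\ge1$,

$$|\nabla H_*-\beta x|\le\delta\beta|x|,\qquad \nabla^2H_*\succeq(1-\delta)\beta I. \tag{13}$$

It follows that $H_*$ is positive and coercive and increases radially for $|x|\ge1$. Its critical points lie in the unit ball, where $H_*<2$.

Let $\Lambda_*$ belong to $(H_*,B_*)$, and put $b=B_*v$ for a unit vector $v$. For $|x|\ge1$, (12) and (13) give

$$
v^\top\Lambda_*v=b^\top\nabla^2H_*\,b+\nabla H_*^\top b'b\ \ge\ \beta\big[(1-\delta)^3-\delta(1+\delta)^2\big]>0.
$$

On $|x|\le\frac32$, the function $B_*^\top\nabla H_*$ is $C^1$-close to $\varphi$, and $\Lambda_*$ is uniformly close to $\Lambda$. Strict regularity therefore persists there for small $\delta$.

The set $\{H_*\le2\}$ lies in $|x|<\frac32$. By the stability of transverse intersections, its intersection with the new zero set is diffeomorphic to $\mathcal M\cap\{H\le1\}$. This gives (P2).

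Finally, multiply $B_*$ by its positive denominator. The zero set is unchanged, and on it $\Lambda_*$ is multiplied by a positive function. ∎

*Proof of (iv).* Take a presentation of a group $\Gamma$ from the sequence in (T5).

*Computing the pair.* Enumerate all polynomial pairs. By (T6), property (P1) is decidable, and $(W,\partial W)$ can be triangulated. Homology and presentations of the fundamental groups are then computable. If two finite presentations define isomorphic groups, a search through Tietze transformations confirms this in finite time. So (P2) can be confirmed whenever it holds.

Interleave these tests over all pairs. By Proposition 4.8, the search stops at a pair $(H,B)$ with (P1) and (P2).

*Making the rank constant.* Add states $\zeta\in\mathbb R^3$, and put

$$
\bar H=H+\tfrac12|\zeta|^2,\qquad \bar B=\begin{pmatrix}\sigma B\\ |\varphi|^2I_3\end{pmatrix},\qquad \sigma=(1+|\varphi|^2)(1+|\zeta|^2).
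$$

The lower block has rank 3 where $\varphi\ne0$. The upper block has rank 3 where $\varphi=0$, by strict regularity.

The new constraint function is $\bar\varphi=\sigma\varphi+|\varphi|^2\zeta$. Since $|\varphi||\zeta|<\sigma$, it vanishes exactly on $\bar{\mathcal M}=\mathcal M\times\mathbb R^3$. There, $\bar\Lambda=\sigma^2\Lambda$ is invertible.

Apply Lemma 4.6 with $N=12$. Choose $V$ upper triangular with unit diagonal, with the twelve state coordinates in fixed positions above the diagonal and zeros elsewhere. The resulting graph is polynomial, strictly regular and fully actuated, with coercive energy and $k=3$.

By (P1) and (i), $\mathcal M$ is $W$ with a collar $\partial W\times[0,\infty)$ attached. In particular, $\bar{\mathcal M}$ is connected.

*If $\Gamma$ is trivial,* then $\mathcal M$ is acyclic and simply connected, hence contractible. By (T1), $\bar{\mathcal M}\cong\mathbb R^9$. Part (ii) gives (A).

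*If $\Gamma$ is nontrivial,* the simply connected collar lifts to at least two disjoint copies in the universal cover $\tilde{\mathcal M}$. Take a proper line that runs from the end of one copy to the end of another and crosses a section $\partial W\times\{1\}$ of the first copy exactly once. This closed hypersurface is then nonzero in homology modulo 2. Hence neither $\mathcal M$ nor $\bar{\mathcal M}$ is aspherical.

Suppose that a smooth system $\dot z=f(z,u)$, $y=g(z,u)$ on $\mathbb R^m$ had the same port behaviour. Let $\bar x\in\bar{\mathcal M}$ generate the same input-output trajectories as $z$. Comparing the second outputs at time zero gives

$$g_2(z,u)=-V(\bar x)^\top u_1\quad\text{for all }u. \tag{14}$$

By the choice of $V$, this determines $\bar x=\psi(z)$ as a smooth function of $z$. The map $\psi$ is onto $\bar{\mathcal M}$.

Run both systems from $z$ and $\psi(z)$ with the same input, and switch at time $t$ to an arbitrary constant input. The outputs agree, so (14) holds for $z(t)$ and $\bar x(t)$. Thus $\psi(z(t))=\bar x(t)$, and the system is an explicit model. This contradicts (ii), so (B) holds.

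Alternatives (A) and (B) exclude each other. An algorithm distinguishing them would decide whether $\Gamma$ is trivial, contrary to (T5). ∎

## 5 Main practical result

For polynomial data, the orthogonal projector $\Theta(x)$ onto $\mathcal E_{\rm C}(x)^\perp$ is semialgebraic and computable. We have $\mathcal M=\{\Theta\nabla H=0\}$, and $\Lambda=B^\top(\Theta\nabla H)'B$ on $\mathcal M$. The conditions on $\Lambda$ can thus be expressed without choosing $B$. By (T6), each test below is decidable.

**Algorithm 1.** *Input:* a bond graph with polynomial data that satisfies Assumptions 2.1 and 2.2.

1. Compute $\Theta$ and $\mathcal M$.
2. If $H$ is not coercive or the graph is not strictly regular, return "outside the scope".
3. If $\mathcal M$ is disconnected, return "no explicit model exists".
4. If $H$ has exactly one critical point, return "a one-to-one formulation of order $d$ exists".
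5. If $\Lambda+\Lambda^\top\succ0$ on $\mathcal M$, return "a formulation of order at most $d+1$ exists".
6. Return "undecided".

By Theorem 3.2, every answer is correct. Line 6 is never reached if $\operatorname{im}B$ is involutive, which includes $k\le1$ and constant $B$. By (iv), line 6 cannot be replaced by a test that always terminates with a correct answer.

The algorithm decides existence only. It does not return $\psi$ in closed form. Once $\psi$ is known, Lemma 4.3 gives the matrices of the PHS.

## 6 Academic examples

Both examples use the graph of Lemma 4.6 with $V=I$ and $k=1$.

**No storage can be declared independent.** Let $N=2$ and $H=\frac12|x|^2$, and take $B=(-\sin|x|^2,\ \cos|x|^2)^\top$. Then $\mathcal M$ is the double spiral parametrised by

$$\psi(z)=z\,\tau(z),\qquad\tau(z)=(\cos z^2,\ \sin z^2)^\top,$$

and $\Lambda=1$ on it. No linear function of $x$ is injective on $\mathcal M$, so neither component of $x$ can serve as the state. Nevertheless, (iii)(a) guarantees a one-to-one formulation. Lemma 4.3 gives $L=\tau^\top$, $\tilde H=\frac12z^2$ and

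$$\dot z=\tau(z)^\top u_1,\qquad y_1=\tau(z)\,z+u_2,\qquad y_2=-u_1.$$

**The additional state can be necessary.** Let $\mathcal W$ be the Whitehead manifold, a contractible 3-manifold that is not diffeomorphic to $\mathbb R^3$. As in [11], identify $\mathbb R^4$ with $\mathcal W\times\mathbb R$ by (T1), and let $t$ be the last coordinate. Take $H=h+t^2$, with a smooth coercive $h\ge0$ on $\mathcal W$, and $B=\partial_t$.

Then $\mathcal M\cong\mathcal W$ and $\Lambda=2$. By (ii), the graph has an explicit port-Hamiltonian formulation of order four. It has no explicit model of order three, although $d=3$.

## 7 Conclusion

Under constant ranks and unconstrained sources, a fully actuated multi-bond graph with analytic data has an explicit port-Hamiltonian formulation on a vector space exactly if it is regular and its consistent states form an aspherical manifold. For strictly regular graphs with coercive energy, strict convexity guarantees this. For the polynomial graphs in this class, existence is decidable with at most one dependent state and undecidable with three.

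The case of two dependent states remains open. So does a necessary and sufficient condition for general graphs that are not fully actuated.

## References

[1] M. Pfeifer, S. Caspart, S. Pfeiffer, C. Muller, S. Krebs, S. Hohmann, Automated generation of explicit port-Hamiltonian models from multi-bond graphs, arXiv:1909.02848 (2019).

[2] G. Golo, A. van der Schaft, P. Breedveld, B. Maschke, Hamiltonian formulation of bond graphs, in: Nonlinear and Hybrid Systems in Automotive Control, Springer, 2003, pp. 351–372.

[3] A. Donaire, S. Junco, Derivation of input-state-output port-Hamiltonian systems from bond graphs, Simul. Model. Pract. Theory 17 (2009) 137–151.

[4] M. Pfeifer, S. Caspart, C. Muller, S. Pfeiffer, S. Krebs, S. Hohmann, Explicit port-Hamiltonian formulation of bond graphs with dependent storages, IFAC-PapersOnLine 53 (2) (2020).

[5] A. van der Schaft, B. Maschke, On the Hamiltonian formulation of nonholonomic mechanical systems, Rep. Math. Phys. 34 (1994) 225–233.

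[6] A. van der Schaft, D. Jeltsema, Port-Hamiltonian systems theory: an introductory overview, Found. Trends Syst. Control 1 (2014) 173–378.

[7] V. Mehrmann, A. van der Schaft, Nonlinear differential-algebraic systems with dissipative port-Hamiltonian structure, arXiv:2610.11455 (2026).

[8] W. C. Rheinboldt, Differential-algebraic systems as differential equations on manifolds, Math. Comp. 43 (1984) 473–482.

[9] Y. Chen, W. Respondek, Geometric analysis of nonlinear differential-algebraic equations via nonlinear control theory, arXiv:2103.16711 (2021).

[10] H. J. Sussmann, Existence and uniqueness of minimal realizations of nonlinear systems, Math. Systems Theory 10 (1977) 263–284.

[11] N. Boumal, C. Criscitiello, Q. Rebjock, Smooth, globally Polyak–Łojasiewicz functions are nonlinear least-squares, arXiv:2604.07972 (2026).

[12] I. A. Volodin, V. E. Kuznetsov, A. T. Fomenko, The problem of discriminating algorithmically the standard three-dimensional sphere, Russian Math. Surveys 29 (5) (1974) 71–172, §10.

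[13] A. V. Chernavsky, V. P. Leksine, Unrecognizability of manifolds, Ann. Pure Appl. Logic 141 (2006) 325–335.

[14] A. Nabutovsky, Einstein structures: existence versus uniqueness, Geom. Funct. Anal. 5 (1995) 76–91.

[15] J.-P. Serre, Homologie singulière des espaces fibrés, Ann. of Math. 54 (1951) 425–505.

[16] M. Kervaire, Smooth homology spheres and their fundamental groups, Trans. Amer. Math. Soc. 144 (1969) 67–72.

[17] J. Stallings, The piecewise-linear structure of Euclidean space, Proc. Cambridge Philos. Soc. 58 (1962) 481–488.

[18] F. W. Wilson, The structure of the level surfaces of a Lyapunov function, J. Differential Equations 3 (1967) 323–329.

[19] E. Bierstone, P. Milman, Semianalytic and subanalytic sets, Publ. Math. IHÉS 67 (1988) 5–42.

[20] J. Milnor, Lectures on the h-Cobordism Theorem, Princeton University Press, 1965.

[21] M. W. Hirsch, Differential Topology, Springer, 1976.

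[22] S. Basu, R. Pollack, M.-F. Roy, Algorithms in Real Algebraic Geometry, 2nd ed., Springer, 2006.

## A Results used from the literature

**(T1)** If $\mathcal W$ is a contractible smooth $d$-manifold without boundary and $j\ge1$, then $\mathcal W\times\mathbb R^j\cong\mathbb R^{d+j}$. This combines work of McMillan, Stallings [17], Luft and Perelman; see [11, Theorem 1.3].

**(T2)** The domain of attraction of an asymptotically stable equilibrium of a smooth vector field on a $d$-manifold is diffeomorphic to $\mathbb R^d$ [18].

**(T3)** Let $Z$ be a real-analytic zero set and $\mathcal U$ a neighbourhood of $x\in Z$. Every point of $Z$ close enough to $x$ is joined to $x$ by a semianalytic path in $Z\cap\mathcal U$. Such a path has a piecewise $C^1$ parametrisation [19].

**(T4)** For $0\le j<n$ there is a smooth function on $\mathbb R^n$ that equals the first coordinate outside a compact set and has exactly two critical points. They are nondegenerate, have indices $j$ and $j+1$, and the second has the larger value [20, Lemma 8.2]. For $n\ge2$, any two equally long finite lists of disjoint, orientation-preserving embeddings of the closed $n$-disc in $\mathbb R^n$ are related by a compactly supported diffeomorphism [21, Chapter 8].

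**(T5)** There is a computable sequence of finite presentations of superperfect groups for which no algorithm decides triviality (Novikov; see [12,13]).

**(T6)** The first-order theory of the real numbers has effective quantifier elimination and is decidable. Connectedness of semialgebraic sets is decidable, and compact semialgebraic pairs can be triangulated effectively [22].
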